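# Criteria for Copositive Matrices without Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For every fixed $\alpha<1/3$, we give a deterministic method that decides whether a rational symmetric matrix of order $n$ and binary length $L$ is copositive, copositive-plus, or strictly copositive in time $2^{n-n^\alpha}L^{O(1)}$ on a random access machine. If the matrix is not in the class, the method finds a positive definite principal submatrix and a row that satisfy Väliaho's criterion. The main tools are a geometric estimate for complementary bases and a search structure for the signs of minors.

## 1. INTRODUCTION

The determinantal criteria for copositivity [9, 14] examine all principal submatrices. Väliaho [25, Theorems 4.1–4.3] showed that it suffices to pivot on the positive definite ones. There can still be $2^n$ of these. Later tests use eigenvectors [16], simplicial partitions [6], complementarity problems [5], families of certifying vectors [11], or integer programming [2]. The problem is co-NP-complete [22], even with two negative eigenvalues [7]. We know of no published exact test for general matrices whose worst-case bound improves on $2^n$ by more than a polynomial factor.

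We show that all three of Väliaho's criteria can be decided for rational matrices with a saving of $2^{n^\alpha}$, for any fixed $\alpha<1/3$ (Theorem 4.2). The method is exact and deterministic, and needs no assumption on inertia, sparsity, or conditioning. The result is asymptotic: its constants are impractical, and it does not lower the base 2.

The principal submatrices are divided into blocks of $2^k$. In almost every block, the $n$ sign conditions to be tested can be replaced by a short signed sum of conditions on few rows. Each term is then evaluated for the whole block by one table search. A suitable division is found by applying the same method to problems with fewer sign conditions. Section 3 develops these tools, Section 4 contains the criteria, and Section 5 gives two further applications.

## 2. PRELIMINARIES

We write $[n]=\{1,\dots,n\}$ and $R+i=R\cup\{i\}$. The submatrix of $A$ in rows $R$ and columns $S$ is $A_{RS}$. The abbreviations pd and nnd mean positive definite and nonnegative definite; an empty matrix is both.

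A symmetric matrix $A$ is *copositive* if $x^TAx\ge0$ for all $x\ge0$. A *zero* of $A$ is a nonzero $x\ge0$ with $x^TAx=0$. A copositive matrix is *strictly copositive* if it has no zeros, and *copositive-plus* if $Ax=0$ for all its zeros. If $A_{RR}$ is nonsingular and $S=[n]\setminus R$, the principal pivot transform is

$$A^R=\begin{bmatrix}A_{RR}^{-1}&-A_{RR}^{-1}A_{RS}\\ A_{SR}A_{RR}^{-1}&A_{SS}-A_{SR}A_{RR}^{-1}A_{RS}\end{bmatrix}.$$

**THEOREM 2.1** [25, Theorems 4.1–4.3]. *A symmetric matrix $A$ fails to belong to one of the three classes if and only if there are $R$ and $i\notin R$ such that $A_{RR}$ is pd, $A^R_{i,R+i}\le0$, and the following holds when $a^R_{ii}=0$:*

(i) *for copositivity, $a^R_{ij}<0$ for some $j\notin R$;*

(ii) *for copositivity-plus, $a^R_{ij}\ne0$ for some $j\notin R$;*

(iii) *for strict copositivity, nothing further.*

We call $(R,i)$ a *witness* against the class. A witness against copositivity serves for all three classes.

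**THEOREM 2.2** [25, Theorems 3.2, 3.6, 4.7, and the proof of Theorem 4.1].

(i) *Every zero $x$ of a copositive matrix $A$ satisfies $Ax\ge0$.*

(ii) *Copositivity of a symmetric matrix depends only on the signs of its minors.*

(iii) *If $S$ is minimal such that $A_{SS}$ is not copositive, then all proper principal submatrices of $A_{SS}$ are nnd, and there is a witness against copositivity with $R\subset S$ and $|S\setminus R|\le2$.*

**THEOREM 2.3** [23]. *The sign vectors taken on $\mathbb R^v$ by $s$ integer polynomials of degree at most $d$, where $d\ge2$, number at most $(sd)^{O(v)}$. If the coefficients have $\lambda$ bits, these vectors can be listed in time $\lambda^{O(1)}(sd)^{O(v)}$.*

**THEOREM 2.4** [3]. *Let $t\ge4$ be even, and let $X$ be a sum of $t$-wise independent $[0,1]$-valued random variables, with mean $\mu$. Then $\Pr(|X-\mu|\ge a)\le8((t\mu+t^2)/a^2)^{t/2}$ for $a>0$. In particular, $\Pr(X=0)\le8\cdot2^{-t}$ if $\mu\ge8t$.*

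Time is measured on a random access machine with logarithmic cost. Rational matrices are scaled to integers. Linear programs and convex quadratic programs are solvable exactly in polynomial time [19]. We also use Cauchy's bound: if a nonzero integer polynomial has coefficients of modulus at most $H$, its nonzero roots have modulus between $1/(H+1)$ and $H+1$.

## 3. BASIC THEORY

The first theorem combines the halving method of learning theory [1] with the modular evaluation tables of Kedlaya and Umans [17].

**THEOREM 3.1.** *Let $1\le k\le w$ and $1\le\lambda\le2^w$ be integers. In time $2^{O(w^4/k)}$ one can construct a list of sign patterns and a search structure with the following property. Given a $w\times w$ integer matrix $\Theta$ whose minors have modulus less than $2^\lambda$, it finds in time $2^{k/4}(w\lambda)^{O(1)}$ the position of a pattern that gives the signs of all minors of $\Theta$.*

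*Proof.* List the minors, with repetitions, as polynomials $p_1,\dots,p_{4^w}$. For real $z$, put $\langle z\rangle=0$ if $|z|<1$. Otherwise put $\langle z\rangle=2^a\operatorname{sgn}z$, where $a<\lambda$ is the largest integer with $2^a\le|z|$. The *type* of a matrix is the vector $(\langle p_j\rangle)_j$. Theorem 2.3, applied to the polynomials $p_j\pm2^a$, lists all types in time $2^{O(w^3)}$.

Put $\tau=2^{k/4}$. We build a tree whose nodes are nonempty sets of types, with the full set at the root. At a given node, let $\eta_j$ be a most frequent value of component $j$.

- If some $\eta_j$ has relative frequency at most $1-1/\tau$, split the node according to that component.
- Otherwise call the node a *test node*. For each $j$ and each occurring value $\eta\ne\eta_j$, it has a child consisting of its types with component $j$ equal to $\eta$.

A child has at most $1-1/\tau$ times the size of its parent in the first case, and at most $1/\tau$ times in the second. Hence a path has $O(\tau w^3)$ nodes, of which $O(w^3/k)$ are test nodes. A type belongs to at most $4^w$ children of a test node, and to at most one child of any other node. The tree therefore has $2^{O(w^4/k)}$ nodes. The required list consists of the patterns $(\operatorname{sgn}\eta_j)_j$ of the test nodes.

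The search descends through nodes containing the type of $\Theta$. At a node of the first kind it computes one minor. At a test node, define

$$u_j=\begin{cases}p_j/\eta_j-3/2,&\eta_j\ne0,\\ 2p_j,&\eta_j=0,\end{cases}\qquad \Psi_J=\sum_{j\in J}u_j^{4w},$$

where $J$ is a dyadic interval of indices. If the full sum is less than 1 at $\Theta$, then every $p_j(\Theta)$ has the sign of $\eta_j$, and the search ends. Otherwise, repeated passage to the half with the larger sum gives a $j$ with $u_j^{4w}\ge4^{-w}$. Then $|u_j|>1/2$, so $\langle p_j(\Theta)\rangle\ne\eta_j$. Computing this minor identifies the next node.

It remains to evaluate the sums. The polynomial $2^{4w\lambda}\Psi_J$ has integer coefficients, and its value at $\Theta$ lies between 0 and $2^{O(w\lambda)}$. By the Chinese remainder theorem, this value is determined by its residues modulo the primes up to $O(w\lambda)$. For each test node, interval, and prime, tabulate the polynomial at all $2^{O(w^3)}$ matrices modulo that prime. An evaluation then takes time $(w\lambda)^{O(1)}$. ∎

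Next we shorten the inclusion-exclusion formula. The selection rule is that of Kleitman and Winston [18]; see [12] for other short formulas.

**THEOREM 3.2.** *Let $n,\gamma\ge2$ and $r\ge1$ be integers, and let $\mathscr F$ be a family of fewer than $\gamma^r$ subsets of size $r$ of $U_0\subset[n]$. In time $n^{O(r)}$ one can find at most $n^r$ pairs $(I,J)$ of subsets of $U_0$, with $|I|<r$ and $|J|\le1+\gamma r\ln\gamma$, such that*

$$\mathbf 1[V=\varnothing]=\sum_{(I,J)}(-1)^{|I|}\,\mathbf 1[I\subset V,\ J\cap V=\varnothing]$$

*for every $V\subset U_0$ all of whose $r$-subsets belong to $\mathscr F$.*

*Proof.* Let $d(I,J)$ count the members of $\mathscr F$ that contain $I$ and avoid $J$. Write $[I,J]$ for the indicator in the sum. We expand terms $[I,J\cup U]$, starting from $I=J=\varnothing$ and $U=U_0$.

Suppose $|I|<r$. While some $i\in U$ has $d(I+i,J)>d(I,J)/\gamma$, move it from $U$ to $J$. Then apply

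$$[I,J\cup U]=[I,J]-\sum_{i\in U}[I+i,\ J\cup\{j\in U:j<i\}].$$

Keep the first term, and expand the others with their smaller sets $U$.

Each enlargement of $I$ divides $d$ by at least $\gamma$. So a term with $|I|=r$ has $I\notin\mathscr F$ and can be discarded. Each enlargement of $J$ requires $d\ge1$ and multiplies $d$ by less than $1-1/\gamma$, which gives the bound on $|J|$. No set $I$ occurs twice. ∎

The following estimate will supply small families $\mathscr F$. Its proof uses reversal of a linear objective, as in the upper bound theorem [21], and random sampling of constraints [8]. It may be compared with the sensitivity bound for intersections of halfspaces on the ordinary cube [15].

**THEOREM 3.3.** *Let $\phi$, $x_i,y_i$ $(1\le i\le m)$, and $z_i$ $(m<i\le m')$ be affine functions on a real affine space of dimension $m$. Suppose that at most $m$ of the functions $x_i,y_i,z_i$ vanish at any point. Let $r,k,h,\ell$ be positive integers with*

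$$r\le k,\qquad 2r\le h,\qquad \ell\ge\ln m',\qquad m\ge2^{10}\ell k^3/r^2 .$$

*Form a set $Z$ by choosing uniformly $m-k$ of the pairs $(x_i,y_i)$ and one function from each. Let $X$ count the $r$-sets $I\subset\{m+1,\dots,m'\}$ for which $\phi$ has a unique minimizer subject to*

$$x,y\ge0,\qquad \zeta=0\ \ (\zeta\in Z),\qquad z_I\le0,$$

*and at most $h$ of the $z_i$ are negative at this minimizer. Then*

$$\mathbf EX\le4(m+1)\left(2^{23}\,\ell\,\frac{m'}{m}\,\frac{k^3h^2}{r^5}\right)^r .$$

*Proof.* *Step 1: Vertices.* Call $v$ a *vertex* if $x,y\ge0$ at $v$, and $m$ of the functions $x_i,y_i,z_i$ vanish at $v$ and form a coordinate system. Such a coordinate is *rising* or *falling* according as its coefficient in $\phi$ is positive or negative.

A minimizer counted by $X$ is an extreme point, and hence a vertex. Its vanishing $z_i$ have $i\in I$ and are falling. Its vanishing $x_i,y_i$ outside $Z$ are rising. These properties persist under small changes of $\phi$, so we may assume that every coordinate at every vertex is rising or falling.

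At a vertex, let $f$ count the pairs with both members positive. Let $u$ and $d$ count the pairs with exactly one vanishing member, that member being rising or falling, respectively. A *null item* is a pair with both members zero, or a vanishing $z_i$. Since exactly $m$ functions vanish, there are $f$ null items. Let $c^+$ count those whose members are all falling, and $c^-$ those whose members are all rising. Then $c^++c^-\le f$. Put

$$\omega_\theta(v)=\left(\frac{1+\theta}2\right)^u\left(\frac{1-\theta}2\right)^d .$$

Let $\mathscr V$ consist of the vertices with $f\le k$, $c^+\le r$, at most $r$ vanishing $z_i$, and at most $h$ negative $z_i$. It contains every minimizer counted by $X$, because $Z$ has at most one member of each pair. Each vertex in $\mathscr V$ accounts for at most $\sum_{j\le r}\binom hj\le(eh/r)^r$ sets $I$.

Put $p=k/m$. Suppose that each pair independently contributes nothing to $Z$ with probability $p$, and a uniformly chosen member otherwise. With probability at least $1/(m+1)$, exactly $k$ pairs contribute nothing. Conditioning on this event gives the distribution in the theorem. For $v$ to be a minimizer, $Z$ must vanish at $v$ and contain all its falling $x_i,y_i$. Hence

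$$\mathbf EX\le(m+1)(eh/r)^r\sum_{v\in\mathscr V}p^f\omega_p(v).\tag{3.1}$$

*Step 2: A packing inequality.* Put $\sigma=r/m'$. We claim that, for $0<\theta\le1/2$ and either sign,

$$\sum_{v\in\mathscr V}\sigma^{c^\pm}(\theta/4)^f\omega_{\pm\theta}(v)\le(e^4h/r)^r.\tag{3.2}$$

Construct a linear program with objective $\phi$ by independent random choices. Each pair and each $z_i$ is *pinned*, that is, set entirely to zero, with probability $\sigma$. An unpinned pair is required to be nonnegative, and with probability $1-\theta$ a uniformly chosen member is also set to zero. An unpinned $z_i$ is required to be nonnegative with probability $r/h$, and is otherwise free.

For $v\in\mathscr V$, consider the following event: exactly the $c^+$ wholly falling null items are pinned, $v$ is feasible, all its falling coordinates are set to zero, and all its rising coordinates are required to be nonnegative. An unpinned null pair meets these demands with probability at least $1/4$. The event therefore has probability at least

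$$\sigma^{c^+}(1-\sigma)^{m'}\,\theta^f\omega_\theta(v)\,4^{-f}\,(r/h)^r(1-r/h)^h .$$

On this event $v$ is the unique minimizer, so the events are disjoint. Both $(1-\sigma)^{m'}$ and $(1-r/h)^h$ are at least $e^{-2r}$. This proves (3.2) with the plus sign. The objective $-\phi$ gives the minus sign.

*Step 3: Comparison.* Put $\delta=|u-d|$ and $\Delta=8\sqrt{mk\ell}$. We have

$$2^{u+d}\omega_p\le e^{p\delta},\qquad 2^{u+d}\omega_{\pm\theta}\ge e^{-m\theta^2-2\theta\delta}.$$

For the sign of $u-d$, the last bound improves to $e^{-m\theta^2+\theta\delta/2}$.

For the vertices with $\delta\le\Delta$, take $\theta=r/\Delta$ and $\beta=2^{10}\ell k^3m'/(mr^3)\ge1$. Then $(4p/\theta)^2=\beta\sigma\le1$, and $\omega_p\le e^{4r}\omega_{\pm\theta}$. Choose the sign for which $c=c^\pm$ is smaller. Since $c\le\min(r,f/2)$,

$$p^f\le(\beta\sigma)^c(\theta/4)^f\le\beta^r\sigma^c(\theta/4)^f .$$

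By (3.2), these vertices contribute at most $2(e^8\beta h/r)^r$ to the sum in (3.1).

For the other vertices, take $\theta=\sqrt{k\ell/m}$ and the sign of $u-d$. Then $4p\le\theta\le1/2$, and

$$\omega_p/\omega_{\pm\theta}\le e^{m\theta^2-\theta\Delta/4}=e^{-k\ell}\le\sigma^{c^\pm}.$$

They contribute at most $2(e^4h/r)^r$. The theorem follows from (3.1) and $e^9<2^{13}$. ∎

**DEFINITION 3.1.** A *paired system* is an integer system $W\xi=b$ of $N$ equations, whose variables are $\nu$ pairs $(x_i,y_i)$ and $N-\nu$ *permanent* variables. It is *nondegenerate* if no real solution has more than $\nu$ paired variables equal to zero.

A set $S\subset[\nu]$ *selects* $z_i=x_i$ for $i\in S$ and $z_i=y_i$ for $i\notin S$. The columns of the selected and permanent variables form a square matrix $W_S$. If it is nonsingular, $S$ is *regular*, and setting the other variables to zero determines a solution. We then put $V(S)=\{i:z_i<0\}$. A regular set with $V(S)=\varnothing$ is *feasible*.

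**THEOREM 3.4.** *Fix $0<\alpha<1/3$. The feasible sets of a nondegenerate paired system with $n$ pairs and binary length $L$ can be counted deterministically in time $2^{n-n^\alpha}L^{O(1)}$. If there are at least two, two can be found within the same bound.*

*Proof.* Choose an integer $D$ with $3\alpha+20/D<1$. Constants may depend on $\alpha$ and $D$, and $n$ may be assumed large. Let $g$ be the least power of 2 with $g\ge n^{1/D}$, and put

$$\ell=\lceil\log_2n\rceil,\qquad r_s=\lceil n^\alpha\rceil\ell^{6(D-s)},\qquad w_0=r_0g^2,\qquad w=r_0g^5 .$$

A *side condition* prescribes the sign of a specified component of $W_S^{-1}c$, where $c$ is a given integer vector. We prove the following by induction on $s=0,\dots,D$.

> Given a nondegenerate system with $\nu\le n$ pairs, a set $M\subset[\nu]$ with $|M|\le w_0g^s$, and at most $w_0$ side conditions, one can count in time $2^{n-r_s}L^{O(1)}$ the regular sets that satisfy the side conditions and $V(S)\cap M=\varnothing$.

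Here $L$ is the length of all the data. The case $s=D$, $M=[n]$ gives the required count.

If $\nu\le n-r_0$ or $L\ge2^{r_0}$, enumeration meets the bound. If the permanent columns are dependent, the count is zero. Exclude these cases, and set

$$r=r_s,\qquad k=r\ell^2,\qquad t=2r\ell^4,\qquad h=9gt .$$

Whenever the system remains solvable after some paired variables are set to zero, the remaining columns have rank $N$. Otherwise $b$ would be a combination of the permanent columns and fewer than $\nu$ others, contrary to nondegeneracy.

*Step 1: Plans and blocks.* A *plan* consists of sets $M=M_0\supset M_1\supset\dots\supset M_q$ and a $k$-set $K$. If $|M|\le w_0$, take $q=0$ and any $k$-set $K\subset[\nu]$. In that case, which includes $s=0$, Steps 2 and 3 are unnecessary.

Otherwise we define a distribution on plans. Divide $M_{j-1}$ into consecutive groups of size $g$, with possibly one incomplete group. Form $M_j$ by taking one element from each group. The incomplete group supplies its first element. For the complete groups, evaluate a fresh random polynomial of degree less than $t$ over $GF(2^\ell)$ at distinct points, and use the first $\log_2g$ bits of each value. These choices are uniform and $t$-wise independent.

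Stop as soon as $|M_q|\le w_0$, and choose $K$ uniformly in $M_q$. Then $q\le s$ and $|M_q|>r_0g$. There are only $2^{O(r\ell^5)}$ plans.

For $T\subset[\nu]$, the *block* of $T$ consists of the $2^k$ sets that agree with $T$ outside $K$. Its *fixed columns* are the permanent columns and those of the selected variables $z_i$, $i\notin K$. If they are dependent, the block has no regular set and is called *void*.

For $1\le j\le q$ and an $r$-set $I\subset M_{j-1}\setminus M_j$, let $P_j(T,I)$ be the set of solutions in which the unselected variables with indices outside $K$ vanish and

$$x_{M_j},\,y_{M_j}\ge0,\qquad z_I\le0 .$$

Let $\phi_j$ be the linear form in $x_{M_j},y_{M_j}$ with coefficients $\rho,\rho^2,\dots$. Here $\rho$ is an integer of polynomial length that exceeds the modulus of every minor of $W$ by at least 2. Let $\mathscr F_j(T)$ consist of the sets $I$ for which $\phi_j$ has a unique minimizer on $P_j(T,I)$.

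In a nonvoid block,

$$I\in\mathscr F_j(T)\iff P_j(T,I)\ne\varnothing.\tag{3.3}$$

Indeed, a point of the polyhedron is determined by $x_K,y_K\ge0$. So it contains no line, and $\phi_j\ge0$ attains its minimum if the polyhedron is nonempty. An edge direction has a nonzero part in $x_K,y_K$, and can be scaled so that its entries are zeros or minors of $W$, up to sign. By Cauchy's bound, $\phi_j$ is not constant on any edge.

*Step 2: Some plan makes the families small.* Define the *cost* of a plan by

$$2^{-\nu}\sum_{T\subset[\nu]}\ \sum_{j=1}^q|\mathscr F_j(T)| .$$

We show that its mean is at most $(g^4/2)^r$. Choose $T$ uniformly and independently of the plan, and fix $j$. Call a minimizer *deep* if $z_i<0$ for more than $h$ indices $i\in M_{j-1}\setminus K$.

Condition first on $M_{j-1}$ and $T$. A unique minimizer is determined by $K$ and $k$ further vanishing variables, so there are at most $(2n^2)^k$ candidates. A deep candidate can occur only if $M_j$ misses all its negative indices. The expected number of these indices taken from complete groups is at least $(h-g)/g\ge8t$. By Theorem 2.4, the expected number of sets $I$ with a deep minimizer is at most

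$$8n^r(2n^2)^k2^{-t}\le1 .$$

For the other minimizers, condition on $M_0,\dots,M_j$ and $T\setminus M_j$. Put $m=|M_j|$, $m'=|M_{j-1}|\le gm$, and $m_q=|M_q|$. Since $m\le g^{q-j}m_q$, any given $k$-subset of $M_j$ becomes $K$ with probability at most

$$g^{(1-k)(q-j)}\binom{m_q}{k}^{-1}\le g^D\Bigl(1-\frac k{m_q}\Bigr)^{-k}\binom mk^{-1}\le e^{2r}\binom mk^{-1}.$$

The solutions in which the unselected variables outside $M_j$ vanish form an affine space of dimension $m$, if there are any. At each point at most $m$ further paired variables vanish. Moreover $m>rg\ge2^{10}\ell k^3/r^2$. Theorem 3.3 applies and gives

$$\mathbf E|\mathscr F_j(T)|\le1+4(n+1)e^{2r}\bigl(2^{32}g^3\ell^{15}\bigr)^r .$$

As $g$ exceeds every fixed power of $\ell$ for large $n$, the assertion follows.

*Step 3: Computing the cost.* The equations of a nonempty $P_j(T,I)$ define a space of dimension $k$. By nondegeneracy, an extreme point has exactly $k$ further vanishing paired variables, all subject to sign constraints. Call their set $Y$. The other $N$ variables form a basis. Thus $I\in\mathscr F_j(T)$ if and only if some $Y$ satisfies the following conditions, and this $Y$ is then unique:

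(a) the basis is nonsingular;

(b) its constrained variables have the required signs;

(c) each variable in $Y$, moved in its permitted direction, strictly increases $\phi_j$.

Enumerate $j$, $I$, and $Y$. Let $Q$ consist of $K$, $I$, and the indices occurring in $Y$, and enumerate $T\cap Q$. Since $|Q|\le3k$, there are $n^{O(k)}$ cases.

In each case, delete the $|Q|$ nonbasic variables with indices in $Q$, and make the other $|Q|$ permanent. Adjoin a permanent variable $\varphi$ and the equation $\varphi-\phi_j=0$. We obtain a paired system $W'\xi'=b'$ with pairs indexed by $[\nu]\setminus Q$. It is nondegenerate, because $|Q|$ of the original paired variables have been set to zero.

The coefficient in (c) of a variable with augmented column $c$ is minus the $\varphi$-component of $(W'_{T\setminus Q})^{-1}c$. Hence (a)–(c) say that $T\setminus Q$ is regular, has no negative $z_i$ with $i\in M_j\setminus Q$, and satisfies at most $4k\le w_0$ side conditions. Since $|M_j|\le w_0g^{s-1}$, the induction hypothesis counts these sets. The costs of all plans are therefore found in time

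$$2^{O(r\ell^5)}\,2^{n-r\ell^6}L^{O(1)}\le2^{n-r}L^{O(1)}.$$

Select a plan of least cost. This choice is deterministic.

*Step 4: Counting.* Call a block *bad* if some $|\mathscr F_j(T)|\ge g^{4r}$. By Step 2, at most a fraction $2^{-r}$ of the blocks are bad. Skip the void blocks. In the others, compute the families $\mathscr F_j(T)$ by (3.3) and linear programming. Treat bad blocks by enumeration, at a total cost of $2^{n-r}L^{O(1)}$.

Consider a remaining block. For its regular sets put $\chi_j(S)=\mathbf 1[V(S)\cap M_j=\varnothing]$. If $\chi_j(S)=1$, then by (3.3) every $r$-subset of $V(S)\cap M_{j-1}$ lies in $\mathscr F_j(T)$. Theorem 3.2, with $\gamma=g^4$, gives a signed sum $\Phi_j$ such that $\chi_{j-1}=\chi_j\Phi_j$. Consequently

$$\chi_0=\chi_q\Phi_q\cdots\Phi_1.\tag{3.4}$$

Expanded, this has at most $n^{Dr}$ terms. Each prescribes the signs of at most $w_0+D(r+1+4g^4r\ln g)$ variables. Attach the side conditions to every term.

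By row operations, turn the fixed columns into distinct unit vectors. This leaves $k$ rows in which they all vanish. Let $G$ be the submatrix in these rows and the columns selected by $S$ from $K$. Then $S$ is regular exactly when $\det G\ne0$. By the formulas of Cramer and Schur, every component of $W_S^{-1}c$ is, up to a known sign, a minor divided by $\det G$. This minor involves only those $k$ rows, at most one further row, the columns of $K$, and the transformed $c$.

One term of (3.4) therefore involves at most $w$ rows and $w$ columns. Clear denominators by a positive factor and pad with zeros, obtaining a $w\times w$ integer matrix $\Theta$. Its minors have $L^{O(1)}\le2^w$ bits. The number of sets in the block that satisfy the term depends only on the signs of these minors and on one of $2^{O(w^2)}$ possible lists of conditions.

Construct the structure of Theorem 3.1 once, and precompute this number for every pattern and every list of conditions. Since

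$$w^4/k=n^{3\alpha+20/D+o(1)}=o(n),$$

this takes time $2^{o(n)}$. Each term is then evaluated by one search. Apart from the enumeration of bad blocks, the total time is

$$2^{o(n)}+2^{n-k}\,n^{O(r)}\,2^{k/4}L^{O(1)}\le2^{n-r}L^{O(1)}.$$

This completes the induction. The count is obtained separately for each block, so two feasible sets can be found by enumerating at most two blocks. ∎

## 4. CRITERIA FOR COPOSITIVITY

We first put the three classes in a common form. The connection between copositivity and uniqueness in a complementarity problem is classical [10, 5]; we need explicit nondegenerate data.

Let $A$ be a symmetric integer matrix of order $n$, and let $a=\max(1,\max|a_{ij}|)$. Take $C=0$, $C=A^2$, or $C=I_n$ according as the class is copositive, copositive-plus, or strictly copositive. Put

$$H=n!(2na^2)^n+2,\qquad B=HA-C,\qquad \rho=n!(2Ha)^n+2,\qquad b=(\rho,\rho^2,\dots,\rho^n)^T.$$

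**THEOREM 4.1.** *The paired system $y-Bx=b$ is nondegenerate. The matrix $A$ belongs to the chosen class if and only if $\varnothing$ is the only feasible set of this system.*

*Proof.* If the system were degenerate, $b$ would lie in the span of $n-1$ independent columns of $[I_n,-B]$. Expanding the resulting determinant along $b$ would make $\rho$ a root of a nonzero integer polynomial with coefficients of modulus at most $\rho-2$. This contradicts Cauchy's bound.

Next we show, for every $S\subset[n]$:

$(*)$ *$B_{SS}$ is copositive if and only if $A_{SS}$ is copositive and $Cx=0$ for every zero $x$ of $A$ supported in $S$.*

The forward implication holds because $C$ is nnd. For the converse, we first find an $\varepsilon>0$ such that $(A-\varepsilon C)_{SS}$ is copositive. This is trivial for $C=0$ and follows by compactness for $C=I_n$. For $C=A^2$, the vectors $y=Ax$, with $x\ge0$ supported in $S$, form a closed polyhedral cone. With $A^+$ the Moore–Penrose inverse, $x^TAx=y^TA^+y$ is positive at every nonzero point of this cone. Hence it is at least $\varepsilon y^Ty$ for some $\varepsilon>0$.

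All smaller positive values of $\varepsilon$ serve as well. By Cauchy's bound, the minors of $A-\varepsilon C$ have constant signs for $0<\varepsilon\le1/H$. Theorem 2.2(ii) now proves $(*)$. In particular, $A$ belongs to the class exactly when $B$ is copositive.

*Necessity*: A nonempty feasible set gives a nonzero $x\ge0$ with $x^T(Bx+b)=0$. Then $x^TBx=-b^Tx<0$.

*Sufficiency*: Suppose that $B$ is not copositive. Let $v$ minimize $v^TBv$ subject to $v\ge0$ and $b^Tv=1$, with value $-\mu<0$. The optimality conditions give $Bv+\mu b\ge0$ and $v^T(Bv+\mu b)=0$. Thus $x=v/\mu$ and $y=Bx+b$ are nonnegative and complementary. The support of $x$ is nonempty, is regular by nondegeneracy, and is feasible. ∎

The next theorem is our main result.

**THEOREM 4.2.** *Fix $0<\alpha<1/3$. Given a rational symmetric matrix $A$ of order $n$ and binary length $L$, one can decide deterministically in time*

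$$2^{n-n^\alpha}L^{O(1)}$$

*whether $A$ is copositive, copositive-plus, and strictly copositive. Within the same bound one can find a witness $(R,i)$ against each class to which $A$ does not belong. The implied constant depends on $\alpha$.*

*Proof.* The data $B,b$ have polynomial length, so the decision follows from Theorems 3.4 and 4.1. In the negative case we also obtain a nonempty feasible set, and hence an $x\ge0$ with $x^TBx<0$. We turn it into a witness in polynomial time.

Normalize $x$ to lie in the unit simplex. Suppose that some nonzero $d$, supported in the support of $x$, has $\sum d_i=0$ and $d^TBd\le0$. The form is concave on the line through $x$ with direction $d$. One endpoint of its intersection with the simplex therefore has negative value and smaller support. Symmetric elimination finds an integer $d$ of polynomial length that depends only on the support, so repetition keeps all lengths polynomial.

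After fewer than $n$ steps, the form is convex on the face containing $x$. On subsets of this support, copositivity is decided by convex quadratic programming. Deleting indices one at a time gives a minimal $S$ such that $B_{SS}$ is not copositive.

Apply this first with $C=0$. If $A$ is not copositive, Theorem 2.2(iii) leaves polynomially many pairs $(R,i)$ to inspect, and the witness found serves for all classes.

Now let $A$ be copositive, and let $C=A^2$ or $C=I_n$. By $(*)$, some zero $x$ of $A$ supported in $S$ has $Cx\ne0$. The proper principal submatrices of $A_{SS}$ are nnd, by Theorem 2.2(iii) and $HA=B+C$. If $x$ has support $S$, then $A_{SS}$ is nnd too, since its form has an interior minimum. Hence a multiple of $x$ lies in one of the polytopes

$$\Bigl\{v\ge0:\ \operatorname{supp}v\subset S',\ A_{S'S'}v_{S'}=0,\ \sum v_i=1\Bigr\},$$

where $S'\subset S$, $|S\setminus S'|\le1$, and $A_{S'S'}$ is nnd. Among these polytopes, find a vertex $v$ maximizing $\sum_j(Av)_j$. If $C=A^2$, Theorem 2.2(i) shows that $Av\ne0$.

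Let $Q$ be the support of $v$. Every null vector of $A_{QQ}$, extended by zeros, is a null vector of $A_{S'S'}$. Since $v$ is a vertex, $v_Q$ spans the null space of $A_{QQ}$. Choose $i\in Q$ and put $R=Q\setminus\{i\}$. Then $A_{RR}$ is pd, and

$$A^R_{iR}=-v_R^T/v_i,\qquad a^R_{ii}=0,\qquad a^R_{ij}=(Av)_j/v_i\quad(j\notin R).$$

Thus $(R,i)$ is the required witness. ∎

**EXAMPLE 4.1.** Let $n=2m$, and let $v$ have $m$ entries $1$ and $m$ entries $-1$. The indefinite matrix $A=(m+\frac12)I_n-vv^T$ is strictly copositive, because $(v^Tx)^2\le m\,x^Tx$ for $x\ge0$. The submatrix $A_{RR}$ is pd exactly when $|R|\le m$. A direct application of Theorem 2.1 therefore inspects more than $2^{n-1}$ pivot transforms, whereas the bound of Theorem 4.2 holds for every input.

**REMARK 4.1.** Tabulation of small matrices modulo primes was used by Björklund [4] to compute permanents faster than $2^n$. There the quantity summed over a block is a polynomial in a small matrix. Here it depends on signs, and on all $n$ rows. Theorem 3.1 deals with the first difficulty, and Theorems 3.2–3.3 with the second. Another approach to sign determination with preprocessing is given in [13].

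## 5. ADDITIONAL RESULTS

**THEOREM 5.1.** *For fixed $0<\alpha<1/3$ and a rational symmetric matrix $A$ of order $n$ and length $L$, the minimum of $x^TAx$ over the unit simplex can be computed exactly and deterministically in time $2^{n-n^\alpha}L^{O(1)}$.*

*Proof.* At a minimizer with smallest support, the form is positive definite on the directions of the corresponding face, by the support reduction used in Theorem 4.2. The Lagrange equations on that face are therefore nonsingular, and the minimum is a rational number of polynomially bounded length. It is at least $\mu$ exactly when $[a_{ij}-\mu]$ is copositive. Bisection and continued fractions recover it with polynomially many applications of Theorem 4.2. ∎

A square matrix is a *P-matrix* if all its principal minors are positive. The test of Tsatsomeros and Li [24] uses $O(2^n)$ arithmetic operations.

**THEOREM 5.2.** *Whether a rational matrix of order $n$ and length $L$ is a P-matrix can be decided deterministically in time $2^{n-\Omega(n^{1/3})}L^{O(1)}$.*

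*Proof.* Take $k=w=\lfloor\varepsilon n^{1/3}\rfloor$, with $\varepsilon$ so small that the construction in Theorem 3.1 costs $O(2^{n/2})$. Mark the patterns whose principal minors are all positive, and fix a $k$-set $K$. For each $T\subset[n]\setminus K$, check that $\det A_{TT}>0$, and look up

$$\det A_{TT}\,\bigl(A_{KK}-A_{KT}A_{TT}^{-1}A_{TK}\bigr).$$

By Schur's formula, $A$ is a P-matrix exactly when all checks succeed and all patterns found are marked. The searches take time $2^{n-3k/4}L^{O(1)}$. They require the bound $\lambda=L^{O(1)}$ on the lengths of the minors to satisfy $\lambda\le2^k$. If it does not, enumeration already takes time $2^{n-k}L^{O(1)}$. ∎
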